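# AN ISOLATED MINIMIZER WITHOUT LAGRANGE MULTIPLIERS IN STATE CONSTRAINED CONTROL OF A TRANSIENT MEMS BEAM

Claude

*Autonomous unpublished manuscript*

The optimality conditions of Clason and Kaltenbacher for state constrained control of transient microelectromechanical systems (MEMS) allow the multiplier of the cost functional to vanish. We show that this case cannot be removed for control by the dielectric properties. For a one-dimensional beam with zero or sufficiently weak damping, and for every sufficiently small bound on the deflection, we construct a time horizon and a positive voltage for which the feasible set has an isolated point in $L^2$. This point satisfies the qualified optimality system for no tracking functional. For an open set of targets and cost parameters it is the unique global minimizer, and all strictly feasible controls are worse by a fixed amount.

## 1 INTRODUCTION

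The deflection $y$ of a clamped, electrostatically actuated beam on $\Omega=(-1,1)$ is modeled by

$$
\begin{cases}
y_{tt}+cy_t+dy+\rho y_{xxxx}-\eta y_{xx}+\dfrac{b(t)u(x)}{(1+y)^2}=0&\text{in }Q=(0,T)\times\Omega,\\
y=y_x=0&\text{on }(0,T)\times\partial\Omega,\\
y=y_t=0&\text{in }\{0\}\times\Omega,
\end{cases}\tag{1.1}
$$

with $c,d\ge0$ and $\rho,\eta>0$. The function $b\in L^2(0,T)$ represents a given voltage, and the dielectric profile $u$ is to be designed. To keep the beam away from the singularity at $y=-1$, [Clason and Kaltenbacher 2012] study, in up to three dimensions, the problem

$$
\min_{u\in L^2(\Omega)}J(u,y)=\frac12\|y-y_d\|_{L^2(Q)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2\quad\text{s.t. (1.1) and }-y\le M_y\text{ in }Q,\tag{P}
$$

where $0<M_y<1$. By their Theorem 4.5, a local minimizer $(u^*,y^*)$ satisfies

$$
\begin{cases}
p_{tt}-cp_t+dp+\rho p_{xxxx}-\eta p_{xx}-\dfrac{2bu^*}{(1+y^*)^3}p=-\gamma(y^*-y_d)-\mu,\\[2mm]
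\gamma\alpha u^*+\displaystyle\int_0^T\frac{bp}{(1+y^*)^2}\,dt=0,
\end{cases}\tag{1.2}
$$

with $\gamma\in\{0,1\}$, $(\gamma,p)\neq0$, and a measure $\mu$ normal to the state constraint. The adjoint equation has zero boundary and final data and is understood by transposition. (The integral carries the opposite sign in that work. Our counterexample applies to either sign.)

If $\gamma=0$, the cost functional drops out of (1.2). One would like to exclude this case, at least for small $M_y$, and there are good reasons to expect that one can. The control $u=0$ is strictly feasible, the linearized state equation is well-posed, and for small deflections (1.1) is close to a linear equation, for which $\gamma=1$ is always possible.

We show that this expectation is false. For every sufficiently small $M_y$, and for $c$ at most a small multiple of $M_y$, we construct $T=O(1/M_y)$, a positive $b$, and a positive profile $u^*\in C^3(\overline\Omega)$ with $|y^*|\le M_y$ such that *no other control in an $L^2$ neighborhood of $u^*$ is feasible*. System (1.2) has no solution with $\gamma=1$ at this point, whatever $y_d$ and $\alpha>0$ are. Yet $u^*$ is the unique global minimizer if, for example, $y_d=y^*$ and $\alpha$ is small (Theorem 5.1).

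The voltage is designed so that $y^*$ touches the bound along a curve in $Q$, while any change of the profile leaves a residual vibration that crosses the bound there. Three mechanisms produce this vibration:

- (i) a singularity $t^{-1/3}$ of the voltage detects the high modes of the change;
- (ii) linear resonance detects finitely many intermediate modes;
- (iii) a long nonlinear resonance detects the two lowest modes, and with them a rescaling of $u^*$.

For semilinear elliptic equations, conditions ensuring $\gamma=1$ go back to [Bonnans and Casas 1989]. Under control constraints, [Vexler 2026] proves $\gamma=1$ when the inactive set has positive measure, and gives a counterexample in which the control bounds are active everywhere. A minimizer without multipliers for a nonsmooth bilevel problem appears in [Clason, Domínguez Corella, and Jauhiainen 2026]. These examples do not apply to (P), which is smooth and has no control constraints, and we know of no earlier counterexample for it. The connection between isolated feasible points and abnormality is familiar for endpoint constraints [Bryant and Hsu 1993; Montgomery 1994].

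Our estimate on the contact curve is a one-sided variant of the $L^1$ inequality of [Ingham 1936]; see also [Jaming et al. 2024]. Observation from moving points is studied in [Jaming and Komornik 2019; Haak et al. 2026]. We further use flat outputs [Fliess et al. 1995], combination resonances [Nayfeh and Mook 1979], and the classical computation of a boundary arc by differentiating the constraint (see, e.g., [Bonnans and Hermant 2009]).

Section 2 collects estimates for the state equation. The voltage is constructed in section 3, and section 4 analyzes the response to a change of profile. The main theorem is stated and proved in section 5.

## 2 STATE EQUATION

Let $A=\rho\partial_x^4-\eta\partial_x^2+d$ with domain $H^4\cap H_0^2(\Omega)$, eigenvalues $\omega_k^2$ and orthonormal eigenfunctions $\phi_k$. We write $f_k=(f,\phi_k)$ and equip $\mathcal H^s=D(A^{s/4})$ with the norm $\|f\|_s^2=\sum\omega_k^s|f_k|^2$.

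Then $\mathcal H^s\hookrightarrow H^s$ for $s\ge0$, and hence $L^1\hookrightarrow\mathcal H^{-1}$. By interpolation and duality, functions in $H^4$ are multipliers on $\mathcal H^s$ for $|s|\le4$, and functions in $H^2$ are multipliers for $|s|\le2$.

**Lemma 2.1.** *With a suitable sign of $\phi_1$, the following hold.*

- *(a) $\phi_1$ is even, $\phi_2$ is odd, $\omega_k\asymp k^2$, and $\omega_k-\omega_j\gtrsim k^2-j^2$ for $k>j$.*
- *(b) $\|\phi_k^{(m)}\|_\infty\le C_mk^m$, and $|\phi_k|+|\phi_k'|/k\ge\frac12$ on $[-\frac12,\frac12]$ for large $k$.*
- *(c) For small $|s|$ we have $\phi_1+s\phi_2\gtrsim(1-x^2)^2$, and this function has a unique maximum point $X(s)$, which is nondegenerate. The map $X$ is smooth, with $X(0)=0$ and $X'(0)\ne0$.*

*Proof.* Write an eigenvalue as $\rho\kappa^4+\eta\kappa^2+d$ with $\kappa>0$, and set $\tilde\kappa=(\kappa^2+\eta/\rho)^{1/2}$. The even and odd eigenfunctions are multiples of

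$$
\cos\kappa x-\cos\kappa\,\frac{\cosh\tilde\kappa x}{\cosh\tilde\kappa},\qquad \sin\kappa x-\sin\kappa\,\frac{\sinh\tilde\kappa x}{\sinh\tilde\kappa}.
$$

The remaining boundary condition reads $\kappa+\arctan q=(k+1)\pi/2$. In the even case $k$ is odd and $\kappa q=\tilde\kappa\tanh\tilde\kappa$. In the odd case $k$ is even and $\kappa q=\tilde\kappa\coth\tilde\kappa$. The value $k=0$ is excluded because $\kappa\cot\kappa<1$ on $(0,\pi/2)$.

Since $\kappa q$ increases, the derivative of $\kappa+\arctan q$ is at least $1-1/(2\kappa)$. Hence there is exactly one root $\kappa_k\in(k\pi/2,(k+1)\pi/2)$ for each $k\ge1$, and $\kappa_k=(2k+1)\pi/4+o(1)$. The norms of the displayed functions tend to one, and (a) and (b) follow.

As $\kappa_1\in(\pi/2,\pi)$, the function $\phi_1'$ is strictly convex on $[0,1]$ and vanishes at both ends. Thus $\phi_1'<0$ in $(0,1)$ and $\phi_1''(0)<0<\phi_1''(1)$. Also $\phi_2'(0)\ne0$ because $\kappa_2>1$. The implicit function theorem gives (c). □

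Let $Gf(t)=\int_0^tA^{-1/2}\sin((t-t')A^{1/2})f(t')\,dt'$. On $C([0,T];\mathcal H^s)\cap C^1([0,T];\mathcal H^{s-2})$ we use

$$
E_s(U;t)=\sup_{t'\le t}\big(\|U(t')\|_s+\|U_t(t')\|_{s-2}\big),\qquad E_s(U)=E_s(U;T).
$$

Extend $f$ by zero to negative times. Integration by parts gives

$$
Gf(t)=\int_{[0,t]}A^{-1}\big(1-\cos((t-t')A^{1/2})\big)\,df(t'),\tag{2.1}
$$

and therefore

$$
E_s(Gf;t)\le3\min\Big\{\int_0^t\|f\|_{s-2}\,dt',\ \int_{[0,t]}\|df\|_{s-4}\Big\}.\tag{2.2}
$$

The singular part of the voltage will be a multiple of $S(t)=t^{-1/3}\mathbf 1_{(0,1]}(t)$. With $\hat f(\omega)=\int fe^{i\omega t}dt$, the substitution $t'\mapsto t'/\omega$ shows that

$$
\Big|\int_0^tSe^{i\omega t'}dt'\Big|\le C\min\{t,\omega^{-1}\}^{2/3},\qquad\lim_{\omega\to\infty}\omega^{2/3}|\hat S(\omega)|=\Gamma(\tfrac23)>1.\tag{2.3}
$$

In particular, $E_s(G(Sh))\le C\|h\|_{s-10/3}$.

We now rescale by setting

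$$
\varepsilon=M_y,\qquad\delta=\varepsilon+c/\varepsilon,\qquad y=-\varepsilon e^{-ct/2}Y,\qquad b=\varepsilon e^{-ct/2}B.
$$

The state equation and the constraint become

$$
Y=G\big(Bu\,g(Y)+\tfrac{c^2}4Y\big),\qquad Y\le e^{ct/2},\qquad\text{where }g(Y)=(1-\varepsilon e^{-ct/2}Y)^{-2}.\tag{2.4}
$$

We write $g'=\partial g/\partial Y$. Unless stated otherwise, $O(\cdot)$ refers to $\delta\to0$. We will have $T=O(1/\varepsilon)$, so that $cT=O(\delta)$ and $c^2T=O(\varepsilon)$. The next two lemmas control solutions on this time scale.

**Lemma 2.2.** *Let $f=(F+\varepsilon t\tilde F)e^{i\lambda t}$ on $[0,K/\varepsilon]$ and $f=0$ elsewhere. Suppose that $|\lambda|\le L$, and that $\big||\lambda|-\omega_k\big|\ge1/L$ whenever $(F_k,\tilde F_k)\ne0$. Then $E_s(Gf)\le C(K,L)(\|F\|_{s-4}+\|\tilde F\|_{s-4})$.*

*Proof.* For the relevant $k$ we have $|\lambda\pm\omega_k|\gtrsim\omega_k$. One integration by parts gives $|\int_0^tf_ke^{\pm i\omega_kt'}dt'|\le C(|F_k|+|\tilde F_k|)/\omega_k$ for all $t$. □

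From now on we fix $r\in(\frac{13}2,\frac{79}{12})$.

**Lemma 2.3.** *Let $T=O(1/\varepsilon)$ and $\|u\|_{r-4}=O(1)$, and let the measure*

$$
d\Lambda=(1+|B|)\,dt+\min\{t,1\}\,|dB|
$$

*on $(0,T]$ have mass $O(1)$, uniformly on unit intervals. Suppose that $\bar Y(0)=0$, $E_r(\bar Y)=O(1)$, and that $\bar Y$ satisfies the equation in (2.4) up to a defect of size $O(\delta)$ in $E_r$. Then for small $\delta$ this equation has a solution with $E_r(Y-\bar Y)=O(\delta)$.*

*Proof.* Let $Y^1,Y^2$ vanish at $t=0$ and lie in a bounded set for $E_r$, and put $n(t)=E_r(Y^1-Y^2;t)$. Since $r-2\ge4$,

$$
\|g(Y^1)-g(Y^2)\|_{H^4}\le C\varepsilon\min\{t,1\}\,n(t),\qquad\|\partial_t(g(Y^1)-g(Y^2))\|_{H^4}\le C\varepsilon n(t).\tag{2.5}
$$

By (2.2), the corresponding right hand sides of (2.4) differ in $E_r(\cdot\,;t)$ by at most $C\varepsilon\int_{(0,t]}n\,d\Lambda$. In the norm $\sup_te^{-L\varepsilon t}E_r(\cdot\,;t)$, this gives the Lipschitz constant $C(\varepsilon+1/L)$, which is at most $\frac12$ for a fixed large $L$ and small $\varepsilon$. This norm is uniformly equivalent to $E_r$. Hence Banach's fixed point theorem applies on a ball of radius $O(\delta)$ around $\bar Y$. □

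A *free wave* with amplitudes $a_k\in\mathbb C$ is a function $U=\operatorname{Re}\sum_{k\ge1}a_ke^{i\omega_kt}\phi_k$ with $\sum|a_k|<\infty$. We will bound its amplitudes by its positive part $U^+$ on a curve.

Set $\omega_0=0$, $\phi_0=1$, $\omega_{-k}=-\omega_k$ and $\phi_{-k}=\phi_k$. Then $|\omega_j-\omega_k|\gtrsim|j-k|(|j|+|k|)$ for $j,k\in\mathbb Z$. Take $0\le\chi_0\in C_c^\infty(0,1)$, positive on $[\frac13,\frac23]$ and with integral one. We fix $\tau$ so large that $\chi=\tau^{-1}\chi_0(\cdot/\tau)$ satisfies

$$
\sup_j\sum_{k\ne j}|\hat\chi(\omega_k-\omega_j)|\le\tfrac15.\tag{2.6}
$$

For a curve $\xi:[0,\tau]\to\Omega$, we write $[U]=\int_0^\tau\chi(t)|U(t,\xi(t))|\,dt$.

**Lemma 2.4.** *Let $|x_0|<\frac12$ with $\phi_k(x_0)\ne0$ for all $k$, and let $\xi_1\in C^2[0,\tau]$ satisfy $|\xi_1'|+|\xi_1''|>0$. There is $\theta_0>0$ with the following property. If $0<\theta\le\theta_0$ and $\|\xi-x_0-\theta\xi_1\|_{C^2}<\theta_0\theta$, then*

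$$
\sup_k|a_k|\le C[U^+],\qquad[U]\le C\Big(\sum|a_k|^2\Big)^{1/2},\qquad[f]\le C\|f\|_{1/8}\tag{2.7}
$$

*for all free waves $U$ and all time-independent $f\in\mathcal H^1$. The constant $C$ may depend on $\theta$ but not on $\xi$.*

*Proof.* Put $n_k^2=\int\chi\,\phi_k(\xi)^2dt$, $\psi_k=\phi_k(\xi)/n_k$ and $p_k=\|\psi_k\|_\infty\ge1$. Implicit constants in this proof are independent of $\theta$. We first show that

$$
n_k\gtrsim\min\{1,k\theta\}\qquad(k\ge1).
$$

For finitely many $k$ this follows from $\phi_k(x_0)\ne0$. Let $k$ be large. By Lemma 2.1(b), on any interval in $[-\frac12,\frac12]$ whose length $l$ is at most a small multiple of $1/k$, either $|\phi_k|\ge\frac18$ throughout or $|\phi_k'|\ge k/8$ throughout. The mean of $\phi_k^2$ there is thus $\gtrsim(kl)^2$. The interval $\xi([\frac\tau3,\frac{2\tau}3])$ has length $\asymp\theta$, and $|\xi'|\lesssim\theta$. Changing variables and subdividing this interval proves the claim.

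Since $\|\phi_k(\xi)\|_\infty\lesssim\min\{1,n_k+|k|\theta\}$, it follows that $p_k\lesssim1$, and likewise $|\psi_k^{(m)}|\lesssim(1+|k|\theta)^m$ for $m=1,2$. The Gram matrix $\Gamma_{jk}=\int\chi\psi_j\psi_ke^{i(\omega_k-\omega_j)t}dt$ has unit diagonal. Two integrations by parts give

$$
|\Gamma_{jk}|\lesssim(j-k)^{-2}\big((|j|+|k|)^{-2}+\theta^2\big)\qquad(j\ne k).
$$

Thus the entries with $|j|+|k|>N_0$ contribute $\lesssim N_0^{-2}+\theta^2$ to each off-diagonal row sum. For the finitely many other entries, $|\Gamma_{jk}|\to|\hat\chi(\omega_k-\omega_j)|$ and $p_k\to1$ as $\theta\to0$. By (2.6), for small $\theta_0$,

$$
\sup_j\sum_{k\ne j}|\Gamma_{jk}|p_k\le\tfrac14.
$$

Schur's test now gives the second inequality in (2.7).

For the first, write $F(t)=U(t,\xi(t))=\sum_{k\ne0}\tilde a_k\psi_ke^{i\omega_kt}$ with $|\tilde a_{\pm k}|=n_k|a_k|/2$, and let $N=\sup|\tilde a_k|/p_k$. Row $0$ of the Gram matrix gives $|\int\chi F|\le N/4$. Row $j$ gives $|\tilde a_j|\le p_j\int\chi|F|+N/4$. Since $|F|=2F^+-F$, we obtain $N\le2[U^+]+N/2$. The inequality follows because $n_k\gtrsim\theta$.

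Finally, split $[0,\tau]$ into finitely many fixed intervals, on each of which $|\xi'|\gtrsim\theta$ or $|\xi''|\gtrsim\theta$. Treating the set $\{|\xi'|\le l\}$ separately gives $|\xi^{-1}(E)|\le C(l+|E|/l)$ for measurable $E$ and small $l>0$. Hence $|\xi^{-1}(E)|\le C|E|^{1/2}$. Applied to the level sets of $|f|$, this yields $[f]\le C\|f\|_{L^{8/3}}\le C\|f\|_{1/8}$. □

The lemma is invariant under time shifts, and we will use it on $I=[T-\tau,T]$. By superposition in the definition of $G$ and in (2.1), it implies

$$
[Gf]\le C\min\Big\{\int_0^T\|f\|_{-2}\,dt,\ \int_{[0,T]}\|df\|_{-31/8}\Big\}.\tag{2.8}
$$

## 3 CONSTRUCTION OF THE VOLTAGE

### 3.1 A SYSTEM WITH TWO MODES

Fix $\nu>0$ so small that Lemma 2.1(c) holds for $|s|\le\nu$, with $X'\ne0$ and $|X|<\frac12$. We also require that $x_0=X(\nu\omega_1^2/\omega_2^2)$ is not a zero of any $\phi_k$, which excludes only countably many $\nu$.

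For $u_0=\phi_1+\nu\phi_2$ we have $G(Bu_0)=\zeta_1\phi_1+\nu\zeta_2\phi_2$, where

$$
\zeta_k''+\omega_k^2\zeta_k=B,\qquad k=1,2.\tag{3.1}
$$

Let $\Phi(\zeta)=\max_x(\zeta_1\phi_1+\nu\zeta_2\phi_2)$. Choose $B_*>0$ such that the equilibrium $\zeta_k^*=B_*/\omega_k^2$ has $\Phi(\zeta^*)=1$.

Every smooth $f(t)$ generates a solution of (3.1) through

$$
B=Df:=\Big(1+\frac{\partial_t^2}{\omega_1^2}\Big)\Big(1+\frac{\partial_t^2}{\omega_2^2}\Big)f,\qquad\zeta_1=\frac{f+f''/\omega_2^2}{\omega_1^2},\qquad\zeta_2=\frac{f+f''/\omega_1^2}{\omega_2^2}.\tag{3.2}
$$

Since $\omega_1\ne\omega_2$, system (3.1) is controllable. A deviation of size $s$ in $(\zeta,\zeta')$ can therefore be created or removed in unit time by adding to $B$ a smooth function of size $\lesssim s$ in $C^1$. We call this a *correction*.

**Lemma 3.1.** *There are $L>2$ and a piecewise smooth $B$ on $[-L,\tau]$, smooth on $[-1,\tau]$ and with $\inf B>0$, such that the solution of (3.1) starting at rest from $\zeta^*/2$ satisfies*

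$$
0<\zeta_2<\zeta_1,\qquad\Phi(\zeta)<1\text{ on }[-L,0),\qquad\Phi(\zeta)=1\text{ on }[0,\tau].
$$

*Moreover, (2.7) holds uniformly for $\xi$ in a $C^2[0,\tau]$ neighborhood of the maximum point $\bar\xi=X(\nu\zeta_2/\zeta_1)$.*

*Proof.* Let $\psi$ be smooth and nonincreasing, equal to $\frac12$ on $(-\infty,-1]$, positive exactly on $(-\infty,0)$, zero on $[0,\infty)$, and convex near $0$. Use (3.2) with $f=B_*(1-\psi(t/L))$. For large $L$ we have $B>0$ and $0<\zeta_2<\zeta_1$, and also $\zeta_k<\zeta_k^*$ for $t<0$. Where $\Phi$ is positive it increases strictly with $\zeta_1$, and it is even and convex in $\zeta_2$. Hence $\bar m=\Phi(\zeta)$ is below one for $t<0$ and equals one afterwards.

It remains to make the maximum point move. Near $\zeta^*$, the functions $m=\Phi(\zeta)$ and $w=\zeta_2-\zeta_1$ are smooth coordinates, since their Jacobian at $\zeta^*$ is $u_0(x_0)>0$. For large $L$, our trajectory lies in this chart on $[-1,\tau]$. Eliminating $B$ from (3.1) leaves the single equation

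$$
w''=\omega_1^2\zeta_1-\omega_2^2\zeta_2=:\Theta(m,w).
$$

On $[-1,\tau]$, keep $m=\bar m$, solve this equation with $w(0)=\zeta_2^*-\zeta_1^*$ and $w'(0)=\theta$, and recover $B$ from (3.1). This changes $\zeta$, $\zeta'$ and $B$ by $\lesssim\theta$. A correction on $[-2,-1]$ joins the new trajectory to the old one, and for small $\theta$ all strict inequalities persist.

On $[0,\tau]$ we have $\|w-w(0)-\theta w_1\|_{C^2}\lesssim\theta^2$, where $w_1''$ is a constant multiple of $w_1$, $w_1(0)=0$ and $w_1'(0)=1$. Thus $|w_1'|+|w_1''|>0$. By homogeneity, the curve $\Phi=1$ is transversal to the rays from the origin, so $d\bar\xi/dw\ne0$ along it. For small $\theta$, Lemma 2.4 applies with $\xi_1$ a nonzero multiple of $w_1$. □

### 3.2 THE REFERENCE VOLTAGE

Let $\iota_k=\int_\Omega\phi_k^2\phi_1>0$, and define $\omega>0$ by $\omega^2=\omega_1^2-\varepsilon B_*\iota_1$. Put

$$
s_k(\lambda)=\frac1{\omega_k^2-\lambda^2}+\frac1{\omega_k^2-(\lambda+\omega)^2},\qquad k=1,2.
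$$

For $\omega=\omega_1$ these functions are linearly independent, because only $s_2$ has a pole at $\omega_2$. We can therefore fix $\lambda_1,\lambda_2>0$ such that $\det(s_k(\lambda_j))\ne0$ for $\omega=\omega_1$, and

$$
n_0\omega_1+n_1\lambda_1+n_2\lambda_2\ne\omega_k\quad\text{for all }k,n_0,n_1,n_2\in\mathbb Z\text{ with }(n_1,n_2)\ne0.\tag{3.3}
$$

The reference voltage $\bar B$ consists of four consecutive phases, each described in its own local time. They involve a small number $\sigma>0$ and large parameters $K,k_0,L'$.

**Phase I.** Use (3.2) on $[0,L_1]$ with $f=\frac12B_*\psi_1(t/L_1)$. Here $\psi_1$ is smooth and nondecreasing, equals $s^4$ near $s=0$, and equals one for $s\ge1$. For large $L_1$ we have $\inf Df>0$ and $|G(Df\,u_0)|\le\frac23$. Add $\sigma S$ to $Df$, and append a correction that brings $\zeta$ to rest at $\zeta^*/2$.

**Phase II.** On $[0,K/\varepsilon]$, with $\vartheta_1=0$ and $\vartheta_2=\pi/2$, let

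$$
\begin{aligned}
\bar B&=\frac{B_*}2+\sigma\sum_{j=1}^2\big(\cos\lambda_jt+\cos((\lambda_j+\omega)t+\vartheta_j)\big),\\
\zeta_k&=\frac{B_*}{2\omega_k^2}+\sigma\sum_{j=1}^2\Big(\frac{\cos\lambda_jt}{\omega_k^2-\lambda_j^2}+\frac{\cos((\lambda_j+\omega)t+\vartheta_j)}{\omega_k^2-(\lambda_j+\omega)^2}\Big).
\end{aligned}
$$

Two corrections, one just before and one just after this phase, connect this solution with the rest state $\zeta^*/2$.

**Phase III.** On $[0,L']$ let $\bar B=B_*/2+B_{\rm res}$, where

$$
B_{\rm res}=Df,\qquad f=\sigma'\chi_0(t/L')\sum_{k=3}^{k_0}\cos\omega_kt.
$$

Here $\sigma'=\sigma'(k_0)>0$ is so small that $\|f\|_{C^4}\le\sigma$ for all $L'\ge1$. By (3.2), this phase ends at rest at $\zeta^*/2$.

**Phase IV.** Use the voltage of Lemma 3.1. Its final interval $[0,\tau]$ becomes $I=[T-\tau,T]$.

Let $\bar Y=G(\bar Bu_0)$. We fix $\sigma$ so small that $\inf\bar B>0$, and that $|\bar Y|\le\frac34$ before Phase IV, uniformly in the remaining parameters.

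The order of the remaining choices matters. The numbers $K$, $k_0$, $L'$ are fixed in this order in Proposition 4.3, and $\delta$ is chosen last. Constants denoted by $C_0$ depend on none of these, and $C_K$ depends only on $K$. Constants in $O(\cdot)$ may depend on $K,k_0,L'$. Note that $E_r(\bar Y)\le C_0$ and that the time spent outside Phase II is $O(1)$.

All products arising in Phase II have finitely many frequencies, of the form $n_0\omega+n_1\lambda_1+n_2\lambda_2$. Those with $n_1=n_2=0$ are $0$ and $\pm\omega$. By (3.3), Lemma 2.2 therefore applies for small $\varepsilon$ to everything except the $\phi_1$ component at frequency $\pm\omega$. We call this component the *resonant part*.

The part of $2\iota_k\bar B\zeta_k$ with frequency $\pm\omega$ is $\operatorname{Re}(q_ke^{i\omega t})$, where

$$
q_k=\sigma^2\iota_k\big(s_k(\lambda_1)+is_k(\lambda_2)\big).\tag{3.4}
$$

The numbers $q_1,q_2$ are linearly independent over $\mathbb R$, uniformly for small $\varepsilon$. Define

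$$
B_1=-\operatorname{Re}\big((q_1+\nu^2q_2)e^{i\omega t}\big)\quad\text{in Phase II},\qquad B_1=0\quad\text{elsewhere}.
$$

Since $\int\phi_1^2\phi_2=0$, the resonant part of $B_1u_0+2\bar Bu_0\bar Y$ vanishes.

### 3.3 EXACT CONTACT

Our profile is

$$
u^*=u_0+\varepsilon v,\qquad v=\sum_{k\in\{4,8,16,\dots\}}\omega_k^{-13/8}\phi_k.\tag{3.5}
$$

By Lemma 2.1, $v\in C^3(\overline\Omega)$ and $v\in\mathcal H^s$ for all $s<\frac{13}4$, in particular for $s=r-\frac{10}3$. Since $|v|\lesssim(1-x^2)^2$, the profile $u^*$ is positive in $\Omega$ for small $\varepsilon$.

**Proposition 3.2.** *Let $I'=[T-\tau-1,T]$. For small $\delta$ there is a function $\beta$, vanishing outside $I'$ and with $\|\beta\|_{W^{1,\infty}(I')}=O(\delta)$, such that (2.4) with*

$$
u=u^*,\qquad B=\bar B+\varepsilon B_1+\beta
$$

*has a solution satisfying $E_r(Y-\bar Y)=O(\delta)$ and $|Y|\le e^{ct/2}$. Moreover, $Y(t,\xi(t))=e^{ct/2}$ on $I$ for a curve with $\|\xi-\bar\xi\|_{C^2(I)}=O(\delta)$.*

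*Proof.* First let $\beta$ be arbitrary with $\|\beta\|_{W^{1,\infty}(I')}\le1$, and put $\bar Y_\beta=G((\bar B+\beta)u_0)$. Up to sign, its defect in (2.4) is

$$
\varepsilon G(Bv)+\varepsilon G(B_1u_0+2\bar Bu_0\bar Y)+G\big(Bu^*(g(\bar Y_\beta)-1)-2\varepsilon\bar Bu_0\bar Y\big)+\tfrac{c^2}4G\bar Y_\beta.
$$

The first two terms are $O(\varepsilon)$ in $E_r$. To see this, use (2.3) for $\sigma Sv$, Lemma 2.2 in Phase II, and the variation bound in (2.2) for the rest. Here $\bar B\bar Y$ has bounded variation near $t=0$ because $\bar Y(0)=0$.

In the third term, the argument of $G$ has variation $O(\varepsilon)$ in $\mathcal H^{r-4}$ outside Phase II, by (2.5). In Phase II, this argument and its time derivative are $O(\varepsilon\delta)$. The third term is thus $O(\delta)$, and the last is $O(c^2T)$. Lemma 2.3 yields a solution $Y$ with

$$
E_r(Y-\bar Y;t)\le Cn(t),\qquad n(t)=\delta+\int_0^t|\beta|\,dt'.
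$$

Since $r>\frac{13}2$, this controls $Y-\bar Y$ in $C^6(\overline\Omega)$ and $Y_t-\bar Y_t$ in $C^4(\overline\Omega)$. By the equation, $\|Y_{tt}-\bar Y_{tt}\|_{C^1}\le C(n+|\beta|)$ on $I'$. If $n$ is small, then $Y(t)$ has for $t\in I'$ a unique, nondegenerate maximum point $\xi(t)$, and $\xi'=-Y_{tx}/Y_{xx}$. Its maximum $m_Y$ satisfies

$$
m_Y'=Y_t,\qquad m_Y''=Y_{tt}-Y_{tx}^2/Y_{xx}\qquad\text{at }(t,\xi(t)).
$$

At $t_0=\min I'$, the values of $m_Y$ and $m_Y'$ do not depend on $\beta$. Choose a function $m$ with these initial data, differing from $e^{ct/2}\bar m$ only on $[t_0,t_0+\frac12]$, and there by $O(\delta)$ in $C^3$. Since $\bar m<1$ on that interval, we have $m\le e^{ct/2}$ on $I'$, with equality on $I$.

The requirement $m_Y=m$ is now equivalent to $m_Y''=m''$, that is, to

$$
\beta=\mathcal F\beta:=\frac{m''+AY-\frac{c^2}4Y+Y_{tx}^2/Y_{xx}}{u^*g(Y)}\bigg|_{(t,\xi(t))}-\bar B.
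$$

The denominator is bounded away from zero. The same expression vanishes identically for the reference quantities $\bar Y,\bar m,\bar\xi,u_0$ with $g=1$ and $c=0$. The estimates above therefore give

$$
|\mathcal F\beta|\le Cn,\qquad|(\mathcal F\beta)'|+\sum_{j=0}^2|(\xi-\bar\xi)^{(j)}|\le C(n+|\beta|).\tag{3.6}
$$

With this $C$ and for small $\delta$, the map $\mathcal F$ leaves invariant the compact convex set

$$
\{\beta\in C(I'):\ |\beta(t)|\le C\delta e^{C(t-t_0)},\ \operatorname{Lip}\beta\le\tfrac12\}.
$$

It is also continuous there. Indeed, $Y$ depends continuously on $\beta$ in $E_2$ by Gronwall's inequality, and hence in $E_6$ by interpolation. Schauder's theorem provides a fixed point, and (3.6) gives the bounds on $\beta$ and $\xi$.

On $I'$ we have $\max_xY=m$. Before $t_0$, $\bar Y$ stays uniformly below one, and $\bar Y\ge-\frac34$ throughout. Thus $|Y|\le e^{ct/2}$. □

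## 4 LINEARIZED STATE EQUATION

Let $B$, $Y$ and $\xi$ be as in Proposition 3.2. From now on $[\,\cdot\,]$ refers to this curve on $I$. By Lemma 3.1, the estimates (2.7) and (2.8) hold with a constant $C_0$.

The linearized response to $h\in L^2(\Omega)$ is the solution of

$$
Z=G(Bg(Y)h+VZ),\qquad V=Bu^*g'(Y)+\tfrac{c^2}4.\tag{4.1}
$$

The integral of $\|V\|_{H^2}$ is at most $C_K$ over Phase II and $O(\varepsilon)$ over the remaining time.

### 4.1 RESIDUAL VIBRATIONS

**Lemma 4.1.** *Let $h\in\operatorname{span}\{\phi_1,\phi_2\}$ and let $\delta$ be small. On $I$ we have $Z=U+\tilde Z$, where $[\tilde Z]\le C_0\|h\|_0$ and $U$ is a free wave in the first mode with $|a_1|\ge K\|h\|_0/C_0$.*

*Proof.* Let $\|h\|_0=1$. The function $\bar Z=G(\bar Bh)=h_1\zeta_1\phi_1+h_2\zeta_2\phi_2$ is bounded by $C_0$. By (3.4), the resonant part of $B_1h+2\bar B\bar Yh+2\bar Bu_0\bar Z$ is $\operatorname{Re}(\ell e^{i\omega t})\phi_1$, where

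$$
\ell=-(q_1+\nu^2q_2)h_1+2q_1h_1+2\nu q_2h_2=q_1h_1+\nu q_2(2h_2-\nu h_1).
$$

The independence of $q_1$ and $q_2$ gives $|\ell|\ge1/C_0$.

Let $P=0$ before Phase II and

$$
P(t)=\varepsilon t\operatorname{Re}\Big(\frac{\ell e^{i\omega t}}{2i\omega}\Big)\quad\text{in Phase II}.
$$

Continue $P$ in a $C^1$ fashion as a solution of $P''+\omega_1^2P=0$. Its final amplitude is $K|\ell|/(2\omega_1)+O(\varepsilon)$. By the definition of $\omega$, in Phase II

$$
P''+\omega_1^2P=\varepsilon\operatorname{Re}(\ell e^{i\omega t})+\varepsilon B_*\iota_1P.\tag{4.2}
$$

Insert $\bar Z+P\phi_1$ into the right hand side of (4.1). In Phase II we have $Bg(Y)=\bar B+\varepsilon B_1+2\varepsilon\bar B\bar Y+O(\varepsilon\delta)$ and $V=2\varepsilon\bar Bu_0+O(\varepsilon\delta)$. Up to $O(\delta)$ in $C([0,T];\mathcal H^2)$, the result is therefore $\bar Z+\varepsilon GF$, where

$$
F=B_1h+2\bar B\bar Yh+2\bar Bu_0(\bar Z+P\phi_1)\quad\text{in Phase II},\qquad F=0\quad\text{elsewhere}.
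$$

The resonant part of $\varepsilon F$ is $\phi_1$ times the right hand side of (4.2). It contributes $P\phi_1+O(\varepsilon)$, since $P(0)=0$ and $P'(0)=O(\varepsilon)$. The rest contributes $O(\varepsilon)$ by Lemma 2.2. Gronwall's inequality gives $Z=\bar Z+P\phi_1+O(\delta)$ in $C([0,T];\mathcal H^2)$, and we take $U=P\phi_1$. □

**Lemma 4.2.** *Let $h\perp\phi_1,\phi_2$ and let $\delta$ be small. Then $Z=G((\sigma S+B_{\rm res})h)+\tilde Z$ with $[\tilde Z]\le C_K\|h\|_{-31/8}$.*

*Proof.* With $\tilde B=B-\sigma S-B_{\rm res}$, we have

$$
\tilde Z=G(\tilde Bh)+G\big(B(g(Y)-1)h\big)+G(VZ).
$$

The part of $\tilde B$ outside Phase II has variation at most $C_0$, because $\tilde B$ is constant in Phase III. By Lemma 2.2, the part in Phase II produces a response with $E_0\le C_K\|h\|_{-4}$, which is a free wave on $I$. By (2.5), the variation of $B(g(Y)-1)$ in $H^4$ is at most $C_0\varepsilon\Lambda((0,T])\le C_K+O(\varepsilon)$.

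Hence (2.2), (2.7) and (2.8) bound the first two terms by $C_K\|h\|_{-31/8}$, both in $[\,\cdot\,]$ and in $E_0$.

Since $B_{\rm res}$ acts only after Phase II, these bounds, (2.3) and Gronwall's inequality give $\|Z(t)\|_{-2}\le C_K\|h\|_{-31/8}$ up to the end of Phase II. Afterwards the same holds with $O(1)$ in place of $C_K$, but there the integral of $\|V\|_{H^2}$ is $O(\varepsilon)$. Thus

$$
\int_0^T\|VZ\|_{-2}\,dt\le(C_K+O(\varepsilon))\|h\|_{-31/8},
$$

and (2.8) bounds the third term. □

We measure changes of the profile in the weak norm

$$
|h|_*=\sup_k\omega_k^{-5/3}|h_k|.
$$

Since $\sum\omega_k^{-2/3}<\infty$, we have $\|h\|_{-4}\le C|h|_*$.

**Proposition 4.3.** *The parameters $K,k_0,L'$ can be chosen such that, for all small $\delta$,*

$$
|h|_*\le C[Z^+]\qquad\text{for all }h\in L^2(\Omega).
$$

*Proof.* Split $h$ according to Lemmas 4.1 and 4.2. On $I$ we obtain $Z=U+\tilde Z$, where the free wave $U$ has amplitudes

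$$
|a_1|\ge K(|h_1|+|h_2|)/C_0,\qquad a_2=0,\qquad|a_k|=\omega_k^{-1}w_k|h_k|\quad(k\ge3),
$$

with $w_k=|\sigma\hat S(\omega_k)+\hat B_{\rm res}(\omega_k)|$. Put $N=\sup|a_k|$ and $\Sigma=\sum_{k\ge3}\omega_k^{-15/8}w_k^{-2}$. The two lemmas and (2.7) give

$$
N\le C_0\big([Z^+]+[\tilde Z]\big)\le C_0[Z^+]+\big(C_0K^{-1}+C_K\Sigma^{1/2}\big)N.
$$

First fix $K\ge4C_0$. It remains to make $\Sigma$ small.

For given $k_0$, let $L'\to\infty$. The symbol of $D$ does not vanish at $\omega_k$ for $k\ge3$, and $\hat\chi_0$ decays rapidly. Hence

$$
|\hat B_{\rm res}(\omega_k)|\to\infty\quad(3\le k\le k_0),\qquad\sup_{k>k_0}\omega_k|\hat B_{\rm res}(\omega_k)|\to0.
$$

These moduli do not depend on the starting time of Phase III, and so not on $\varepsilon$. By (2.3), for large $k_0$ and then large $L'$, we have $w_k\ge\frac\sigma2\omega_k^{-2/3}$ for all $k\ge3$.

The part of $\Sigma$ with $k>k_0$ is then at most $4\sigma^{-2}\sum_{k>k_0}\omega_k^{-13/24}$, which tends to zero as $k_0\to\infty$. The part with $k\le k_0$ tends to zero as $L'\to\infty$. We can thus achieve $C_K\Sigma^{1/2}\le\frac14$. Then $N\le2C_0[Z^+]$, while $|h|_*\le CN$. □

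### 4.2 THE NONLINEAR REMAINDER

All parameters, including $\varepsilon$ and $c$, are now fixed, and constants may depend on them. Split $Z=Z^0+Z^1$ with $Z^0=G(\sigma Sh)$. Then

$$
Z^1=G\big((Bg(Y)-\sigma S)h+VZ^0+VZ^1\big),
$$

and $Bg(Y)-\sigma S$ has bounded variation in $H^4$ by (2.5). From (2.2), (2.3) and Gronwall's inequality we obtain

$$
E_s(Z^0)\le C\|h\|_{s-10/3}\quad(s\in\mathbb R),\qquad E_s(Z^1)\le C\|h\|_{s-4}\quad(s=0,2).\tag{4.3}
$$

The usual remainder bound $C\|h\|_0^2$ cannot be combined with Proposition 4.3, because $|h|_*$ may be much smaller than $\|h\|_0^2$. We need one factor in the weak norm.

**Lemma 4.4.** *Let $\|h\|_0\le1$, and let $Y+W$ satisfy (2.4), including the constraint, for $u=u^*+h$. Then $[W-Z]\le C\|h\|_0|h|_*$.*

*Proof.* The function $g$ and its first two derivatives are bounded on the feasible range. Gronwall's inequality therefore gives $\|W\|_\infty+\|Z\|_\infty\le C\|h\|_0$. The difference $R=W-Z$ solves

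$$
R=G\Big(FZ+B(u^*+h)\big(g'(Y)R+\tilde g\big)+\tfrac{c^2}4R\Big),\qquad F=Bg'(Y)h,\qquad|\tilde g|\le CW^2.
$$

By (2.2) and (2.8), both $\sup_t\|Gf\|_0$ and $[Gf]$ are bounded by $C\|f\|_{L^1(Q)}$. We show that $G(FZ)$ is bounded by $C\|h\|_0|h|_*$ in these two seminorms.

The equation for $Z^0$ gives

$$
Z=(Z^1+\sigma SA^{-1}h)-H_t,\qquad H=A^{-1}Z_t^0.
$$

Since $BS\in L^1(0,T)$, estimate (4.3) yields

$$
\|F(Z^1+\sigma SA^{-1}h)\|_{L^1(Q)}\le C\|h\|_0\|h\|_{-4}.
$$

For the other part, (2.3) implies

$$
\|H(t)\|_\infty\le C|h|_*\sum_k\omega_k^{-1/3}\min\{t,\omega_k^{-1}\}^{2/3}\le C|h|_*\,t^{2/5}\sum_k\omega_k^{-3/5}\le Ct^{2/5}|h|_*.
$$

As $\frac25>\frac13$, we may integrate by parts without boundary terms:

$$
G(FH_t)(t)=\int_0^t\cos((t-t')A^{1/2})(FH)\,dt'-\int_{(0,t]}A^{-1/2}\sin((t-t')A^{1/2})(H\,dF).
$$

Moreover $\int t^{2/5}|dB|<\infty$, so that

$$
\int_0^T\|FH\|_0\,dt+\int_{(0,T]}\|H\,dF\|_0\le C\|h\|_0|h|_*.
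$$

Both integrals in the formula for $G(FH_t)$ are superpositions of free waves. The bound in $\sup_t\|\cdot\|_0$ is immediate. The bound in $[\,\cdot\,]$ follows from the second inequality in (2.7), applied to spectral truncations, which converge uniformly to $G(FH_t)$.

Next, by (4.3) and interpolation,

$$
\|Z^0\|_\infty^2\le C\|h\|_{-2}^2\le C\|h\|_0\|h\|_{-4},\qquad\|Z^1\|_\infty\|Z^1\|_0\le C\|h\|_0\|h\|_{-4}.
$$

Hence $\|\tilde g(t)\|_0\le C\|h\|_0|h|_*+C\|R(t)\|_0$. Altogether,

$$
\|R(t)\|_0\le C\|h\|_0|h|_*+C\int_0^t(1+|B|)\|R\|_0\,dt',
$$

and the right hand side with $t=T$ also bounds $[R]$. Gronwall's inequality completes the proof. □

## 5 STATE CONSTRAINED OPTIMAL CONTROL

We return to the original variables. By Gronwall's inequality, a feasible control determines its state uniquely.

**Theorem 5.1.** *Let $\Omega=(-1,1)$, $\rho,\eta>0$ and $d\ge0$. There are $M_0,C_*>0$ such that for every $M_y\in(0,M_0]$ and every $c\in[0,M_0M_y]$ there exist $T\le C_*/M_y$, $b\in L^2(0,T)$ and a feasible pair $(u^*,y^*)$ of (P) with the following properties.*

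- *(i) We have $\inf b>0$, $u^*>0$ in $\Omega$, $\|y^*\|_{C(\overline Q)}=M_y$, and $\|b\|_{L^1(0,T)}+\|u^*\|_{C^3(\overline\Omega)}\le C_*$.*
- *(ii) The control $u^*$ is an isolated point of the set of feasible controls in $L^2(\Omega)$. In particular, it is a local minimizer for all $y_d$ and $\alpha$.*
- *(iii) For any $y_d\in L^2(Q)$ and $\alpha>0$, there are no $p\in L^2(Q)$ and $\mu\in\mathcal M(\overline Q)$ satisfying (1.2) with $\gamma=1$, even without conditions on the sign and support of $\mu$.*
- *(iv) There is $\varrho>0$ such that, whenever $0<\alpha\le\varrho$ and $\|y_d-y^*\|_{L^2(Q)}^2\le\varrho\alpha$, every other feasible pair satisfies $J(u,y)\ge J(u^*,y^*)+\varrho\alpha$.*

*Proof.* Fix $K,k_0,L'$ as in Proposition 4.3. Since $\delta\le2M_0$, sections 3 and 4 apply for small $M_0$. Proposition 3.2 and (3.5) give (i).

For (ii), let $u^*+h$ be feasible with $\|h\|_0\le1$. The constraint is active for $Y$ along $\xi$, so $W\le0$ there. Thus $Z^+\le|W-Z|$ along $\xi$. Proposition 4.3 and Lemma 4.4 give

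$$
|h|_*\le C[Z^+]\le C[W-Z]\le C\|h\|_0|h|_*.
$$

If $\|h\|_0$ is small, this forces $h=0$.

For (iii), let $Z$ solve (4.1) with $h=\phi_k$. Then $\|Z^0\|_\infty\le C\omega_k^{-5/3}$ by (2.3). By (4.3) and the Gagliardo–Nirenberg inequality,

$$
\|Z^1(t)\|_\infty\le C\|Z^1(t)\|_0^{3/4}\|Z^1(t)\|_2^{1/4}\le C\omega_k^{-7/4}.
$$

The function $z=-\varepsilon e^{-ct/2}Z$ has zero initial data and solves

$$
z_{tt}+cz_t+Az-\frac{2bu^*}{(1+y^*)^3}z=-\frac{b\phi_k}{(1+y^*)^2}\in L^2(Q).
$$

Suppose that (1.2) holds with $\gamma=1$. Testing the adjoint equation with $z$ gives

$$
\alpha|(u^*,\phi_k)|=\big|(y^*-y_d,z)_{L^2(Q)}+\langle\mu,z\rangle\big|\le C\omega_k^{-5/3}\qquad\text{for all }k.
$$

But $(u^*,\phi_k)=\varepsilon\omega_k^{-13/8}$ for $k=4,8,16,\dots$, and $\frac{13}8<\frac53$. This is a contradiction.

For (iv), we claim that there is $\varrho_1>0$ such that every feasible pair with $u\ne u^*$ satisfies

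$$
\|u\|_0^2\ge\|u^*\|_0^2+\varrho_1\qquad\text{or}\qquad\|y-y^*\|_{L^2(Q)}\ge\varrho_1.
$$

Otherwise there are feasible pairs with $u_j\ne u^*$, $\limsup\|u_j\|_0\le\|u^*\|_0$, $u_j\rightharpoonup\bar u$, and $y_j\to y^*$ in $L^2(Q)$ and almost everywhere. By dominated convergence, $b(1+y_j)^{-2}$ converges in $L^2(Q)$. Passing to the limit in (1.1) gives $b(\bar u-u^*)=0$, so $\bar u=u^*$. The norm bound then makes the convergence strong, which contradicts (ii).

Under the assumptions of (iv), $J(u^*,y^*)\le\frac\alpha2(\varrho+\|u^*\|_0^2)$. In the first alternative, $J(u,y)\ge\frac\alpha2(\varrho_1+\|u^*\|_0^2)$. In the second, $J(u,y)\ge\frac12(\varrho_1-\varrho)^2$ if $\varrho<\varrho_1$. Both give the assertion for small $\varrho$. □

Since $y^*$ touches the bound, part (iv) has a direct consequence for approximation from the interior.

**Corollary 5.2.** *For the data in Theorem 5.1(iv), the infimum of $J$ over all solutions of (1.1) with $\max(-y)<M_y$ exceeds the minimum of (P) by at least $\varrho\alpha$. In particular, with the other data fixed, the optimal value has a jump at $M_y$ as a function of the bound.*

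The load $\|b\|_{L^1}\|u^*\|_{L^2}$ in the example stays bounded as $M_y\to0$. A standard Slater argument shows that it cannot be made small.

**Proposition 5.3.** *There is $C_G>0$, independent of $T$ and $c\ge0$, such that every local minimizer of (P) with*

$$
\|y^*\|_{C(\overline Q)}\le M_y,\qquad\|b\|_{L^1(0,T)}\|u^*\|_{L^2(\Omega)}<\frac{(1-M_y)^3}{4C_G}
$$

*satisfies (1.2) with $\gamma=1$.*

*Proof.* The energy estimate gives a constant $C_G$ such that solutions of $z_{tt}+cz_t+Az=f$ with zero initial data satisfy $\|z\|_\infty\le C_G\|f\|_{L^1(0,T;L^2(\Omega))}$. By the implicit function theorem, the control-to-state map is defined and $C^1$ near $u^*$, with values in $C(\overline Q)$.

Let $z$ be its derivative in the direction $u^*$. Then $z-y^*$ solves the linear equation with $f=2bu^*(1+y^*)^{-3}z$. Hence $\|z-y^*\|_\infty\le q\|z\|_\infty$ with $q<\frac12$, and so $\|y^*-z\|_\infty<M_y$. The linearized state in the direction $-u^*$ is thus strictly feasible. This is the linearized Slater condition, under which a local minimizer has a Lagrange multiplier; see [Tröltzsch 2010, Section 6.1]. □

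## 6 CONCLUSIONS

For control by the dielectric properties, the case $\gamma=0$ in [Clason and Kaltenbacher 2012, Theorem 4.5] cannot be removed. This remains true if one assumes a positive voltage, a positive $C^3$ profile, an attainable target, a unique global minimizer and an arbitrarily small deflection. In the example, methods that use only strictly feasible controls cannot approach the optimal value.

The construction is restricted to one space dimension and weak damping. It uses a horizon of order $1/M_y$ and a specially designed voltage that is unbounded at $t=0$. We make no claim for plates, for bounded voltages, or for problems in which the voltage is itself a control.

## REFERENCES

Bonnans, J. F. and Casas, E. (1989). *Optimal control of semilinear multistate systems with state constraints*. SIAM J. Control Optim. 27, pp. 446–455.

Bonnans, J. F. and Hermant, A. (2009). *Second-order analysis for optimal control problems with pure state constraints and mixed control-state constraints*. Ann. Inst. H. Poincaré Anal. Non Linéaire 26, pp. 561–598.

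Bryant, R. L. and Hsu, L. (1993). *Rigidity of integral curves of rank 2 distributions*. Invent. Math. 114, pp. 435–461.

Clason, C., Domínguez Corella, A., and Jauhiainen, J. (2026). *Observability as a constraint qualification for a nonsmooth bilevel PDE-constrained problem*. arXiv:2610.21377.

Clason, C. and Kaltenbacher, B. (2012). *Optimal control of a singular PDE modeling transient MEMS with control or state constraints*. SFB-Report 2012–017, Graz.

Fliess, M., Lévine, J., Martin, P., and Rouchon, P. (1995). *Flatness and defect of non-linear systems: introductory theory and examples*. Internat. J. Control 61, pp. 1327–1361.

Haak, B. H., Jaming, P., Wang, M., and Wang, Y. (2026). *Curved Ingham inequalities for dispersive trigonometric sums*. arXiv:2603.15193.

Ingham, A. E. (1936). *Some trigonometrical inequalities with applications to the theory of series*. Math. Z. 41, pp. 367–379.

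Jaming, P., Kellay, K., Saba, C., and Wang, Y. (2024). *On $L^1$-norms for non-harmonic trigonometric polynomials with sparse frequencies*. arXiv:2409.07093.

Jaming, P. and Komornik, V. (2019). *Moving and oblique observations of beams and plates*. arXiv:1903.07804.

Montgomery, R. (1994). *Abnormal minimizers*. SIAM J. Control Optim. 32, pp. 1605–1620.

Nayfeh, A. H. and Mook, D. T. (1979). *Nonlinear Oscillations*. Wiley, New York.

Tröltzsch, F. (2010). *Optimal Control of Partial Differential Equations*. American Mathematical Society, Providence, RI.

Vexler, B. (2026). *Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations*. arXiv:2611.36641.
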